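\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\vp}{\mathbf{p}}
\newcommand{\pb}{\bar{\mathbf{p}}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A One-Step Proof of the Linear Program for Optimal Cash Injection
in Eisenberg--Noe Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of dividing a cash budget among the nodes of a
one-period lending network so as to minimize a weighted sum of unpaid debts.
Li, Lin, Peleato-Inarrea, and Pollak showed that a linear program solves this
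problem when payments are proportional, external assets are nonnegative,
bankruptcy is costless, and the network settles at its best clearing vector.
We give a short, self-contained proof of their theorem for all nonnegative
weights. The proof applies the clearing map once to an optimal point of the
program. This step is borrowed from Tarski's fixed-point argument, and it
replaces both the preliminary results on clearing vectors and the node-by-node
perturbations used in earlier proofs. The same step justifies the Lagrangian
formulation and the two mixed-integer programs of Li et al.
\end{abstract}

\section{Introduction}

Cash given to a distressed bank does not stay there. It passes to the bank's
creditors, to their creditors, and sometimes back to the bank itself. A
regulator with limited funds must account for all of these flows when facing
the following problem.
\begin{enumerate}
\item[]{\bf Problem I:} Divide a given budget among the nodes of a lending
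network so that the weighted total of the debts left unpaid after clearing is
as small as possible.
\end{enumerate}

In the model of Eisenberg and Noe~\cite{EiNo01}, the payments depend on the
injected cash through a nonlinear fixed-point equation. The main theorem of
Li, Lin, Peleato-Inarrea, and Pollak~\cite[Theorem~1]{LLPP14} states that
Problem~I in this model is nevertheless solved by a single linear program
(LP). If the equation has several solutions, the one with the smallest cost is
used.

We prove this theorem from the definitions, for nonnegative assets and
weights. Write the clearing equation as $\vp=\Phi(\vp)$. The LP relaxes it to
$\vp\le\Phi(\vp)$. Applying the monotone map $\Phi$ to both sides shows that
$\Phi(\vp)$ satisfies the relaxed constraint whenever $\vp$ does. For positive
weights, $\Phi(\vp)$ is strictly better than $\vp$ unless the two are equal, so
an optimal $\vp$ is a clearing vector. Zero weights need only a tie-breaking
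rule.

\subsection{Related Literature}

Eisenberg and Noe~\cite{EiNo01} treat a network with fixed assets. Their
Theorem~1 obtains a greatest clearing vector from Tarski's
theorem~\cite{Ta55}. Their Lemma~4 shows that maximizing a strictly increasing
function under the relaxed constraints produces a clearing vector. Calafiore,
Fracastoro, and Proskurnikov~\cite[Lemma~1]{CFP21} construct the greatest
clearing vector as the greatest point of the polyhedron given by these
constraints.

The LP with a variable cash injection appears in~\cite{LiPo12} for unit weights
and in~\cite{LLPP14} for general weights. Both proofs quote Lemma~4
of~\cite{EiNo01}. The closest earlier work is that of Kanellopoulos,
Kyropoulou, and Zhou~\cite[Theorem~1]{KKZ22}, whose argument for unit weights
is the shortest self-contained proof we know in the literature. Kabanov and
Sidorenko~\cite[Theorem~3.2]{KaSi22} use a related perturbation argument in a
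model with default charges.

Our key observation, that a monotone map sends $\{\vp:\vp\le\Phi(\vp)\}$ into
itself, is not new: it is a step in Tarski's proof~\cite{Ta55}. The broader
link between order-extremal points and linear programs is also
classical~\cite{CoVe72}. Our contribution is to show that this one step,
applied to an optimum of the joint program in payments and cash, is all that
the theorem of~\cite{LLPP14} requires.

\subsection{Outline of the Paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:LP} proves the
theorem, compares the proof with earlier ones, and adds penalties for defaults.
Section~\ref{sec:aon} applies the same proof when defaulting nodes pay nothing.
Section~\ref{sec:conclusion} concludes.

\section{Model and Notation}\label{sec:model}

We follow the notation of~\cite{LLPP14}, collected in Table~\ref{tb:notation}.
There are $N$ nodes, and node $i$ owes $L_{ij}\ge0$ to node $j$. Inequalities,
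minima, and maxima of vectors are taken in each coordinate.

\begin{table}[ht]
\caption{Notation.}\label{tb:notation}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textsc{symbol} & \textsc{meaning}\\
\hline
$\zero$, $\one$ & vectors of all zeros and all ones\\
\hline
$\pb$ & total debts, $\bar p_i=\sum_j L_{ij}$\\
\hline
$\Pi$ & $\Pi_{ij}=L_{ij}/\bar p_i$ if $\bar p_i>0$, and $\Pi_{ij}=0$ otherwise\\
\hline
$\ve\ge\zero$ & external assets\\
\hline
$\vc\ge\zero$ & injected cash\\
\hline
$C\ge0$ & budget\\
\hline
$\vp$ & total payments made by the nodes\\
\hline
$\vw\ge\zero$ & weights on unpaid debts\\
\hline
$W(\vp)$ & the cost $\vw^T(\pb-\vp)$\\
\hline
\end{tabular}
\end{center}
\end{table}

Under the \emph{proportional payment mechanism} without bankruptcy costs, node
$j$ receives $\Pi_{ij}p_i$ from node $i$, and each node pays the smaller of its
debt and its funds. Define
\[
\Phi_{\vc}(\vp)=\min\{\pb,\ \Pi^T\vp+\ve+\vc\}.
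\]
Since $\Pi$ has nonnegative entries, $\Phi_{\vc}$ is \emph{monotone}:
$\vp\le\vq$ implies $\Phi_{\vc}(\vp)\le\Phi_{\vc}(\vq)$. A \emph{clearing
vector} for $\vc$ is a vector $\vp$ such that
\begin{equation}\label{eq:clear}
\zero\le\vp=\Phi_{\vc}(\vp).
\end{equation}
An \emph{allocation} is a vector $\vc\ge\zero$ with $\one^T\vc\le C$. We call
$(\vp,\vc)$ a \emph{clearing pair} if $\vc$ is an allocation
and~(\ref{eq:clear}) holds.

As in~\cite[Section~3.1]{LLPP14}, an allocation with several clearing vectors
is charged the smallest of their costs. Problem~I is therefore to minimize
$W(\vp)$ over all clearing pairs. We assume neither existence nor uniqueness
of clearing vectors.

\section{Problem I under the Proportional Payment Mechanism}\label{sec:LP}

\subsection{Relaxing the Clearing Equation Gives an Exact LP}\label{subsec:W}

The program of~\cite{LLPP14} is
\begin{align}
& \max_{\vp,\vc}\ \vw^T\vp \label{eq:LP}\\
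& \mbox{subject to}\nonumber\\
& \one^T\vc\le C,\qquad \vc\ge\zero,\nonumber\\
& \zero\le\vp\le\pb,\qquad \vp\le\Pi^T\vp+\ve+\vc.\nonumber
\end{align}
Thus $(\vp,\vc)$ is feasible exactly when $\vc$ is an allocation and
\begin{equation}\label{eq:feas}
\zero\le\vp\le\Phi_{\vc}(\vp).
\end{equation}
We first observe that one round of payments preserves feasibility.

\begin{lemma}\label{lem:step}
If $(\vp,\vc)$ is feasible and $\vq=\Phi_{\vc}(\vp)$, then $\vq\ge\vp$ and
$(\vq,\vc)$ is feasible.
\end{lemma}

\begin{proof}
By~(\ref{eq:feas}), $\zero\le\vp\le\vq$. Applying $\Phi_{\vc}$ to $\vp\le\vq$
gives $\vq\le\Phi_{\vc}(\vq)$.
\end{proof}

\begin{thm}[{\cite[Theorem~1]{LLPP14}}]\label{thm:LP}
Let $L$, $\ve$, $\vw$, and $C$ be nonnegative, and consider Problem~I as
defined in Section~\ref{sec:model}. Then LP~(\ref{eq:LP}) has a solution. For
every solution $(\vp^*,\vc^*)$, the allocation $\vc^*$ is optimal for
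Problem~I, and the optimal cost is $W(\vp^*)$. If all weights are positive,
then $\vp^*$ is itself a clearing vector for $\vc^*$.
\end{thm}

\begin{proof}
The feasible set is compact and contains $(\zero,\zero)$, so the LP has a
solution. Let $(\vp^*,\vc^*)$ be any solution. Every clearing pair is feasible,
and hence costs at least $W(\vp^*)$. It remains to find a clearing vector for
$\vc^*$ with exactly this cost.

Let $\vq=\Phi_{\vc^*}(\vp^*)$. Lemma~\ref{lem:step} and optimality give
\[
\vq\ge\vp^*\qquad\mbox{and}\qquad \vw^T\vq\le\vw^T\vp^*.
\]
If all weights are positive, then $\vq=\vp^*$, which is the clearing equation.

If some weights are zero, first replace $\vp^*$ by a maximizer of $\one^T\vp$
over the compact set of those $\vp$ for which $(\vp,\vc^*)$ solves the LP. This
does not change $W(\vp^*)$. With $\vq$ defined as before, Lemma~\ref{lem:step}
and $\vw\ge\zero$ show that $(\vq,\vc^*)$ is also a solution. Hence
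$\one^T\vq\le\one^T\vp^*$, and again $\vq=\vp^*$.
\end{proof}

The Lagrangian formulation has no budget. It minimizes
$W(\vp)+\lambda\one^T\vc$, for a given $\lambda\ge0$, subject to $\vc\ge\zero$
and~(\ref{eq:clear}). Its LP maximizes $\vw^T\vp-\lambda\one^T\vc$ subject to
$\vc\ge\zero$ and~(\ref{eq:feas}). Replacing $\vc$ by $\min\{\vc,\pb\}$
preserves~(\ref{eq:feas}) and does not lower the objective, so this LP has a
solution by compactness. The rest of the proof carries over, because the step
from $\vp^*$ to $\vq$ leaves $\vc^*$ unchanged.

\subsection{Comparison with Earlier Proofs}\label{subsec:compare}

The proof in~\cite{LLPP14} works first with a fixed $\vc$. It quotes Lemma~4
of~\cite{EiNo01} to show that the optimal payments clear the network. It then
proves that they are unique for positive weights, either from Theorem~1
of~\cite{EiNo01} or by taking the maximum of two solutions. Finally, it lets
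$\vc$ vary and argues by contradiction. The proof above needs none of these
auxiliary results.

The substance of that proof lies in the quoted lemma, which is established by
a perturbation. A version is written out in the proof of Theorem~2
of~\cite{LLPP14}. One selects a node at which both upper bounds are slack,
chooses an increment small enough to respect both, and checks the constraints
of that node and of the other nodes separately. The direct proof
in~\cite{KKZ22} uses one variable per edge. It treats solvent and defaulting
nodes as two cases, and in each case finds an underpaid creditor and raises
that payment. In Lemma~\ref{lem:step} there is no node, creditor, or increment
to choose, and solvency plays no role. The clearing map supplies the better
point, and its feasibility is a single inequality.

One could also go through Tarski's theorem. Its proof forms the supremum of all
$\vp$ satisfying~(\ref{eq:feas}), shows that the supremum
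satisfies~(\ref{eq:feas}), and then takes the step of Lemma~\ref{lem:step}. We
omit the first two stages, since the LP already provides a feasible point that
cannot be improved.

The facts that~\cite{LLPP14} establishes beforehand, in its Lemma~1, now come
out as a consequence. The coordinatewise maximum used below is taken from the
second proof of that lemma.

\begin{cor}\label{cor:greatest}
In the model of Section~\ref{sec:model}, every $\vc\ge\zero$ has a greatest
clearing vector. It minimizes $W$ among the clearing vectors for $\vc$, and it
is the only minimizer if all weights are positive.
\end{cor}

\begin{proof}
Let $\vg$ maximize $\one^T\vp$ subject to~(\ref{eq:feas}). By
Theorem~\ref{thm:LP} with assets $\ve+\vc$, budget $0$, and unit weights, $\vg$
exists and is a clearing vector for $\vc$. Let $\vp$ be any clearing vector for
$\vc$, and let $\vm=\max\{\vp,\vg\}$. Then
$\zero\le\vm=\max\{\Phi_{\vc}(\vp),\Phi_{\vc}(\vg)\}\le\Phi_{\vc}(\vm)$, so
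$\one^T\vm\le\one^T\vg$. Hence $\vm=\vg$, that is, $\vp\le\vg$. The claims
about $W$ follow.
\end{proof}

\subsection{Example: A Cycle and a Separate Loan}

This example shows why the selection rule of Section~\ref{sec:model} and the
condition in the last sentence of Theorem~\ref{thm:LP} are needed. Nodes 1 and
2 owe each other \$1, and node 3 owes \$1 to node 4. Let $\ve=\zero$ and $C=1$.

For $\vw=\one$, the only solution of the LP is $\vp^*=(1,1,1,0)$,
$\vc^*=(0,0,1,0)$. The clearing vectors for $\vc^*$ are $(t,t,1,0)$ with
$0\le t\le1$, and their costs range from 0 to 2. The allocation $(1,0,0,0)$ has
the single clearing vector $(1,1,0,0)$, of cost 1. So $\vc^*$ would not be
optimal if each allocation were charged for its worst clearing vector.

For $\vw=(1,1,0,0)$, the pair $\vp=(1,1,0,0)$, $\vc=(0,0,1,0)$ solves the LP.
The allocation is optimal, but $\vp$ is not a clearing vector, since node 3
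holds \$1 and pays nothing.

\subsection{Adding Penalties for Defaults}

Problem~III of~\cite{LLPP14} charges an extra $s_i$ if node $i$ defaults. Let
$\vd(\vp)$ be the indicator vector of $\{i:p_i<\bar p_i\}$. The problem is to
minimize $W(\vp)+\vs^T\vd(\vp)$ over clearing pairs.

\begin{thm}[{\cite[Theorem~2]{LLPP14}}]\label{thm:MILP}
In the setting of Theorem~\ref{thm:LP}, let all entries of $\vw$ and $\vs$ be
positive. Consider maximizing $\vw^T\vp-\vs^T\vd$ subject to the constraints of
LP~(\ref{eq:LP}) and
\begin{equation}\label{eq:d}
\bar p_i-p_i\le\bar p_id_i,\qquad d_i\in\{0,1\},\qquad i=1,\dots,N.
\end{equation}
This program has a solution, and for every solution $(\vp^*,\vc^*,\vd^*)$ the
pair $(\vp^*,\vc^*)$ solves Problem~III.
\end{thm}

\begin{proof}
The feasible set is compact and contains $(\zero,\zero,\one)$, so a solution
exists. Raising $\vp$ preserves~(\ref{eq:d}), so Lemma~\ref{lem:step} and
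optimality give $\Phi_{\vc^*}(\vp^*)=\vp^*$ as before. For
$\zero\le\vp\le\pb$ and binary $\vd$, condition~(\ref{eq:d}) is equivalent to
$\vd\ge\vd(\vp)$. Hence $\vd^*=\vd(\vp^*)$. Finally, every clearing pair gives
a feasible triple $(\vp,\vc,\vd(\vp))$, so none is better than
$(\vp^*,\vc^*)$.
\end{proof}

\section{All-or-Nothing Payment Mechanism}\label{sec:aon}

Suppose now that a node pays nothing unless it can pay in full. Clearing
vectors and Problem~I are then defined as in Section~\ref{sec:model}, with
$\Phi_{\vc}$ replaced by the monotone map
\[
\Psi_{\vc}(\vp)_i=\left\{\begin{array}{ll}
\bar p_i & \mbox{if } (\Pi^T\vp+\ve+\vc)_i\ge\bar p_i,\\
0 & \mbox{otherwise.}
\end{array}\right.
\]
Let $V=\prod_i\{0,\bar p_i\}$. Adding the constraint $\vp\in V$ to
LP~(\ref{eq:LP}), and writing $p_i=\bar p_i(1-d_i)$ with $d_i$ binary, gives
the mixed-integer program of~\cite[Theorem~4]{LLPP14}. Small increments are not
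available on $V$, but our proof does not use them.

\begin{thm}[{\cite[Theorem~4]{LLPP14}}]\label{thm:aon}
Let $L$, $\ve$, $\vw$, and $C$ be nonnegative. Under the all-or-nothing
mechanism, the conclusions of Theorem~\ref{thm:LP} hold for
program~(\ref{eq:LP}) with the added constraint $\vp\in V$.
\end{thm}

\begin{proof}
For $\vp\in V$ and $\vc\ge\zero$, the inequality $\vp\le\Pi^T\vp+\ve+\vc$ is
equivalent to $\vp\le\Psi_{\vc}(\vp)$: both say that each node with $p_i>0$ has
funds of at least $\bar p_i$. Since $\Psi_{\vc}$ is monotone and takes values
in $V$, Lemma~\ref{lem:step} holds with $\Psi_{\vc}$ in place of $\Phi_{\vc}$.
The feasible set is compact and contains $(\zero,\zero)$ and every clearing
pair, so the proof of Theorem~\ref{thm:LP} applies unchanged.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have proved the linear programming theorem of~\cite{LLPP14}, for every
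network with nonnegative assets and weights, by applying the clearing map once
to an optimal point. The only outside fact used is that a continuous function
attains its maximum on a nonempty compact set. The earlier direct proofs were
already short, so the saving in length over them is modest. What has been
removed is the auxiliary theory and the node-by-node case analysis. As a
result, three theorems that are proved separately in~\cite{LLPP14} follow from
the same one-line argument.

\end{document}
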